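\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,url}

\newcommand{\Set}{\mathsf{Set}}
\newcommand{\Pair}{\mathsf{Pair}}
\newcommand{\Num}{\mathsf{Num}}
\newcommand{\pow}{\mathcal{P}}
\newcommand{\kp}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\mathrel{\varepsilon}}
\newcommand{\pl}{\mathrel{\pi_1}}
\newcommand{\pr}{\mathrel{\pi_2}}
\newcommand{\adj}{\mathbin{\triangleleft}}
\newcommand{\rep}{\mathrel{\triangleright}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\ZFP}{\mathrm{ZFP}}
\newcommand{\ce}{c_{\varepsilon}}
\newcommand{\ci}{c_{\in}}
\newcommand{\Sel}{\mathcal{S}}

\title{Adding an Abstraction Barrier to Set Theory, One Axiom at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\parindent=10pt\relax
ZFP is a variant of ZF, due to Dunne, Wells, and Kamareddine, whose ordered pairs are primitive objects rather than sets.
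Its authors proved it consistent relative to ZF by building a transfinite hierarchy of tagged sets.
That construction does not work in Zermelo set theory.

We replace it by two mutually inverse translations which preserve bounded formulas and need, besides the axioms for pairs, only Extensionality, Empty Set, and Adjunction.
They match the Separation, Replacement, Collection, and Foundation schemes at each level of the L\'evy hierarchy.
Given bounded Separation and some elementary closure axioms, they also match Power Set, Infinity, Foundation, and Choice individually.
Hence Kripke-Platek set theory, Zermelo set theory, and ZF without Foundation or without Power Set are each definitionally equivalent to their versions with primitive pairs (where the Zermelo version asserts that domains, ranges, and products exist).
If ZF is consistent, Extensionality cannot be omitted.
We also show that ZFP remains definitionally equivalent to ZF when finitely many abstract data types are added.
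Each type may be given by any provable partial equivalence relation that is first-order definable from membership, sethood, and the types added before it.
\end{abstract}

\section{Introduction}

\subsection{Background: Set Theory with Primitive Ordered Pairs}

In ZF an ordered pair has to be represented by a set, and the representation has properties that nobody intended.
Dunne, Wells, and Kamareddine~\cite{dwk} remove these properties by making pairs primitive.
Their theory ZFP has a membership relation $\in$ and two projection relations $\pi_1$ and $\pi_2$.
Pairs have no members, and sets and pairs can be nested in each other freely.

The main theorem of~\cite{dwk} is that ZF interprets ZFP.
The interpretation has as its domain the union $\mathbf W$ of the tiers
$$
 W_0=\emptyset,\qquad
 W_{\beta+1}=(\{0\}\times\pow(W_\beta))\cup(\{1\}\times W_\beta^2),\qquad
 W_\lambda=\bigcup_{\beta<\lambda}W_\beta .
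$$
Writing $\kp ab$ for the Kuratowski pair, $\kp0y$ stands for the set whose members are those of $y$, and $\kp1{\kp ab}$ stands for the pair of $a$ and $b$.
This turns each ZFP sentence $\varphi$ into a ZF sentence $\varphi^*$, and the theorem says that ZF proves $\varphi^*$ for every axiom $\varphi$ of ZFP.

\subsection{The Issue of the Cumulative Hierarchy}

The definition of $\mathbf W$ uses Power Set and transfinite recursion, and it rebuilds every object from the bottom up.
It therefore gives no information about theories that lack Power Set, and it cannot account for ill-founded sets.
In Zermelo set theory it fails to interpret Infinity (Proposition~\ref{prop:zermelo}).
Yet ordered pairs are just as useful in these theories as in ZF.
One would like to know whether the barrier between sets and pairs depends on the strength of ZF at all.

A hierarchy also restricts the other kinds of non-set object that can be added.
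To build a tier from the previous ones, we must decide which new objects exist and which are equal before the rest of the universe is available.
This is an obstacle for a data type whose specification quantifies over the whole universe, its own objects included.

\subsection{Results: Ordered Pairs without Recursion}

We keep the universe as it is and change the meaning of membership on a thin class of three-element sets.
These sets form columns indexed by numerals.
As in Hilbert's hotel, shifting each column by one place frees its first entry, which becomes a primitive pair.
The shift is reversible and looks only a fixed number of steps below any object.
This gives the following results.

\begin{enumerate}
\item
Over Extensionality, Empty Set, and Adjunction, pure set theory and set theory with primitive pairs are definitionally equivalent, by translations that preserve $\Delta_0$, $\Sigma_n$, and $\Pi_n$ formulas.
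The same translations match the Separation, Replacement, Collection, and Foundation schemes at every level.
Over $\Delta_0$-Separation and the closure axioms of Definition~\ref{def:theories}, they match each of Power Set, Infinity, Foundation, and Choice (Theorem~\ref{thm:main}).
\item
If ZF is consistent, no translations give a definitional equivalence once Extensionality is removed (Proposition~\ref{prop:ext}).
\item
Finitely many abstract data types can be added to ZFP, and the result is definitionally equivalent to ZF (Theorem~\ref{thm:adt}).
Each type is the quotient by a provable partial equivalence relation.
The formula defining it may have any quantifier complexity, but may mention only membership, sethood, and earlier types.
For types that identify no two representatives, the result also holds over the theories in~(1) that have full Separation and the closure axioms (Theorem~\ref{thm:sub}).
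\end{enumerate}

\subsection{Related Work}

Dunne, Wells, and Kamareddine~\cite{custom} extend their construction to other kinds of non-set object, and Dunne and Wells~\cite{gst} implement this in Isabelle/HOL.
Both papers justify their theories by models built as cumulative hierarchies.

The closest result is due to Button~\cite{button}.
His wand/set theories find, at each stage, all sets of earlier objects and also the results of applying given operations to earlier objects.
He proves that every such theory that is \emph{loosely constructive} (roughly, the operations are specified in terms of what has been found so far) is definitionally equivalent to a ZF-like theory.
L\"owe~\cite{loewe} proves a definitional equivalence for ZF with countably many urelements.
Friedman and Visser~\cite{fv} show that an identity-preserving bi-interpretation between sequential theories yields a definitional equivalence.
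The bare equivalence of full ZF and full ZFP can be obtained by these methods, and we do not count it as new.
What Theorem~\ref{thm:main} adds is that the equivalence is bounded, holds axiom by axiom, and needs no stages, power sets, or well-foundedness.
What Theorem~\ref{thm:adt} adds is unbounded quantification in specifications.
It does not subsume Button's theorem, whose operations may consult their own earlier results.

Hamkins~\cite{hamkins} defines Fregean abstraction operators in ZF.
His abstracts are existing sets, whereas ours are new non-sets that can occur inside the representatives of further abstracts.

Our tools are old ones.
Redefining membership through a bijection of the universe is the method of Rieger and Bernays~\cite{rieger}, and of Church and Oswald (see Forster~\cite{forster}).
Quine~\cite{quine} shifted numerals to make room for a pairing function.
Lemma~\ref{lem:terms} adapts the substitution property of rudimentary functions~\cite{jensen}, and Section~\ref{sec:adt} uses Scott's trick~\cite{scott55}.

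\subsection{Outline}

Section~\ref{sec:machinery} fixes the theories.
Section~\ref{sec:translations} defines the translations and shows that they are inverse and bounded.
Section~\ref{sec:axioms} matches the axioms, proves the main theorem, and discusses its limits.
Section~\ref{sec:adt} treats abstract data types.
Section~\ref{sec:conclusion} concludes.

\section{Formal Machinery}\label{sec:machinery}

\subsection{Languages and Definitional Equivalence}

We use classical first-order logic with equality.
The language $L$ has the one symbol $\in$, and $L_P$ has $\in$, $\pi_1$, and $\pi_2$.
In $L_P$ we abbreviate
$$
 \Pair(p):=\exists a:a\pl p,\qquad
 \Set(x):=\neg\Pair(x),\qquad
 a\prec x:=a\in x\vee a\pl x\vee a\pr x .
$$
In $L$ we read $\Set(x)$ as true and $\prec$ as $\in$.
Thus any statement about $\in$, $\Set$, and $\prec$ has a reading in each language.
If $a\prec x$, we call $a$ a \emph{predecessor} of $x$, and say that $a$ is one \emph{step} below $x$.

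A formula is \emph{bounded}, or $\Delta_0$, if its quantifiers have the form $\exists u\mathrel Ry$ or $\forall u\mathrel Ry$, where $R$ is a predicate symbol other than equality.
The $\Sigma_n$ and $\Pi_n$ formulas put $n$ alternating blocks of quantifiers before a bounded formula.
Let $\Gamma$ range over $\Delta_0$, $\Sigma_n$, and $\Pi_n$.

Two theories are \emph{definitionally equivalent} if the symbols of each can be defined, without parameters, in the language of the other, so that the definitions turn each model of one theory into a model of the other on the same domain, and the two operations are mutually inverse.
By the completeness theorem, this says that the theories have a common definitional extension, once their symbols are made disjoint.
In particular each interprets the other faithfully.

\subsection{The Axioms}

Classes are definable with parameters.
A class is an \emph{extension} if it is the class of members of a set, and \emph{small} if it is included in an extension.
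A class is \emph{bad} if it is nonempty and each of its elements has a predecessor in it.
We use the following axioms in both languages.

\begin{description}
\item[Extensionality:] sets with the same members are equal.
\item[Empty Set:] there is a set $\emptyset$ with no members.
\item[Adjunction:] for all $x,y$ there is a set $x\adj y$ whose members are $y$ and the members of $x$.
\item[Union:] the members of the members of a set form an extension.
\item[Power Set:] the sets included in a given set form an extension.
\item[Infinity:] some set contains $\emptyset$ and is closed under $x\mapsto x^+:=x\adj x$.
\item[Foundation:] no extension is bad.
\item[Choice:] for each set of pairwise disjoint nonempty sets, some set meets each of them in exactly one element.
\item[$\Gamma$-Separation:] a $\Gamma$ class meets each extension in an extension.
\item[$\Gamma$-Replacement:] if a $\Gamma$ relation is total and single-valued on an extension $X$, then the image of $X$ is an extension.
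\item[$\Gamma$-Collection:] if a $\Gamma$ relation $R$ is total on an extension $X$, there is an extension $Y$ with $\forall a\in X:\exists b\in Y:R(a,b)$.
\item[$\Gamma$-Foundation:] no $\Gamma$ class is bad.
\end{description}

The \emph{full} version of a scheme is its union over all $\Gamma$.
The \emph{pair axioms} are P1--P5 of~\cite{dwk}.
They say that pairs have no members, that an object with one projection has exactly one of each kind, and that for all $a,b$ there is exactly one $p$ with $a\pl p$ and $b\pr p$.
We write $(a,b)$ for this $p$.

ZF consists of the $L$ readings of Extensionality, Empty Set, Adjunction, Union, Power Set, Infinity, Foundation, and full Replacement.
ZFP consists of their $L_P$ readings and the pair axioms.
These lists are equivalent to those in~\cite{dwk}, where Empty Set and Adjunction are derivable.

\begin{definition}\label{def:theories}
$\B$ is the $L$ theory of Extensionality, Empty Set, and Adjunction.
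$\BP$ is its $L_P$ reading together with the pair axioms.
The \emph{closure axioms} say that for small $X$ and $Y$ these classes are small:
\begin{description}
\item[C1.] the class of predecessors of elements of $X$;
\item[C2.] $\{x\adj y\mid x\in X,\ y\in Y\}$;
\item[C3.] $\{(x,y)\mid x\in X,\ y\in Y\}$ (in $L_P$ only).
\end{description}
$\B^+$ and $\BP^+$ extend $\B$ and $\BP$ by $\Delta_0$-Separation and the closure axioms.
\end{definition}

Both $\B^+$ and $\BP^+$ prove Union.
Conversely, over $\B$ or $\BP$, the closure axioms follow from Union together with either full Replacement or $\Delta_0$-Collection.
For C2 and C3, apply the scheme first to $y$, then to $x$, and take a union.
C2 also follows from Union and Power Set.
For Zermelo set theory with primitive pairs, the remaining content of C1 and C3 is that relations have domains and ranges and that cartesian products exist.
We include these assertions in that theory.

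\section{Making Room for Ordered Pairs}\label{sec:translations}

\subsection{Numerals and Codes}

We work in either $\B$ or $\BP$.
Finite sets, and so Kuratowski pairs, can be built from $\emptyset$ and $\adj$.
Put $0:=\emptyset$, $1:=0^+$, and $2:=1^+$.
Induction is not available, but we will not need it.

\begin{definition}
An object $m$ is \emph{good} if it is a transitive set, $m\notin m$, and either $m=0$, or $0\in m$ and $m=k^+$ for some $k\in m$.
We call $n$ a \emph{numeral}, written $\Num(n)$, if $n$ and all its members are good.
\end{definition}

\begin{lemma}\label{lem:num}
$\Num$ is bounded, $0$ is a numeral, and members of numerals are numerals.
The map $n\mapsto n^+$ is a bijection from the numerals onto the nonzero numerals, and $n^+\ne n$.
\end{lemma}

\begin{proof}
The first two claims are immediate, and the third follows by transitivity.
Let $n$ be a numeral.
Then $n^+$ is transitive and contains $0$ and $n$.
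If $n^+\in n^+$, then $n^+=n$ or $n\in n^+\in n$, and either gives $n\in n$.
So $n^+$ is a numeral, and it differs from $0$ and $n$.
If $m^+=n^+$ for distinct numerals $m,n$, then $n\in m\in n$, which again gives $n\in n$.
Finally, a nonzero numeral is the successor of one of its members.
\qed
\end{proof}

\begin{definition}
For a numeral $n$ and any $a,b$, define the \emph{code}
$$c(n,a,b):=\{\kp0n,\kp1a,\kp2b\}.$$
A class is \emph{plain} if it has at most two elements or contains $\emptyset$.
\end{definition}

A code determines $n$, $a$, and $b$, and each of these is three steps below it.
Anything three steps below it is $a$, $b$, or a numeral.
A code has three members, none of them $\emptyset$, so its extension is not plain.
In contrast, numerals, unordered pairs, and Kuratowski pairs all have plain extensions.

\subsection{The Two Translations}

We now put a model of $\B$ and a model of $\BP$ on one domain $M$.
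We write $\varepsilon$ for membership in the first, the \emph{pure side}, and $\in$ for membership in the second, the \emph{pair side}.
Their codes are written $\ce$ and $\ci$.

\begin{definition}[Adding pairs]\label{def:add}
Given $(M,\varepsilon)\models\B$, put $s(\ce(n,a,b)):=\ce(n^+,a,b)$, and $s(x):=x$ if $x$ is not a code.
Define
$$
\begin{array}{c}
 x\in y\ :=\ \exists z: y=s(z)\wedge x\eps z,\\[2pt]
 a\pl p\ :=\ \exists b:p=\ce(0,a,b),\qquad
 b\pr p\ :=\ \exists a:p=\ce(0,a,b).
\end{array}
$$
\end{definition}

\begin{definition}[Removing pairs]\label{def:remove}
Given $(M,\in,\pi_1,\pi_2)\models\BP$, put $s((a,b)):=\ci(0,a,b)$ and $s(\ci(n,a,b)):=\ci(n^+,a,b)$, and $s(x):=x$ for all other $x$.
Define $x\eps y:=x\in s(y)$.
\end{definition}

\begin{lemma}\label{lem:inverse}
These definitions produce models of $\BP$ and $\B$ respectively, and are mutually inverse.
In either case:
\begin{enumerate}
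\item $s$ is a bijection from $M$ onto the sets of the pair side, and $x\in s(y)\leftrightarrow x\eps y$.
In particular the two sides have the same extensions.
\item The two sides agree on $\emptyset$, unordered pairs, Kuratowski pairs, and on numerals, their members, and their successors.
\item $\ce(0,a,b)=(a,b)$ and $\ce(n^+,a,b)=\ci(n,a,b)$ for every numeral $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:num}, the map $s$ of Definition~\ref{def:add} is injective and omits exactly the objects $\ce(0,a,b)$.
These are the new pairs, and they have no $\in$-members.
So the pair axioms and~(1) hold.
By the same lemma, the map $s$ of Definition~\ref{def:remove} is a bijection onto the sets, which gives~(1) there.
In both cases, (1) carries Extensionality, Empty Set, and Adjunction to the new side.
The empty set is fixed by $s$, so it is the same on both sides, and `plain' is unambiguous.

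We claim that $s(x)=x$ whenever the $\varepsilon$-extension of $x$ is plain.
In Definition~\ref{def:add} this holds because $x$ is not a code.
In Definition~\ref{def:remove}, $s(x)$ has the same plain extension, so $s(x)$ is not a code, and hence $x$ is neither a pair nor a code.
By the claim and~(1), a plain extension belongs to the same object on both sides.
This proves~(2) for $\emptyset$, unordered pairs, and Kuratowski pairs.
Whether $n$ is a numeral depends only on the extensions of $n$ and of its members.
If $n$ is a numeral on either side, these extensions are plain, and so is that of $n^+$.
This proves the rest of~(2).

By~(2), $\ce(n,a,b)$ and $\ci(n,a,b)$ have the same extension on their respective sides, so
$$s(\ce(n,a,b))=\ci(n,a,b).$$
In Definition~\ref{def:add}, this gives~(3) at once.
In Definition~\ref{def:remove}, it gives $s(\ce(0,a,b))=s((a,b))$ and $s(\ce(n^+,a,b))=s(\ci(n,a,b))$, and~(3) follows by injectivity.

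By~(3), the codes of the pure side are exactly the pairs and the codes of the pair side, and the two recipes for $s$ define the same function.
By~(1) and~(3), applying the other definition therefore recovers the structure we started from.
\qed
\end{proof}

We call two models related in this way \emph{partners}.

\subsection{Bounded Formulas}

A \emph{term} is built from variables by $\emptyset$ and $\adj$, and on the pair side also by $(\cdot,\cdot)$.

\begin{lemma}\label{lem:terms}
In $\B$ and in $\BP$, substituting a term for a free variable of a bounded formula gives a formula equivalent to a bounded one.
\end{lemma}

\begin{proof}
By induction on terms, it suffices to substitute a term $t$ of the form $\emptyset$, $x\adj y$, or $(x,y)$.
The equation $z=t$ is bounded, as it is equivalent to, respectively,
$$
\begin{array}{c}
 \Set(z)\wedge(\forall a\in z:a\ne a),\\[2pt]
 y\in z\wedge(\forall a\in x:a\in z)\wedge(\forall a\in z:a\in x\vee a=y),\\[2pt]
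 x\pl z\wedge y\pr z .
\end{array}
$$
Rewrite every other atom $a\mathrel Rb$ as $\exists u\mathrel Rb:u=a$, and use induction on the formula.
The only remaining case is $\exists u\mathrel Rt:\psi(u)$, where $\psi$ is already bounded.
If $t$ is $x\adj y$ and $R$ is $\in$, this is equivalent to $(\exists u\in x:\psi(u))\vee\psi(y)$.
If $t$ is $(x,y)$ and $R$ is $\pi_1$ or $\pi_2$, it is equivalent to $\psi(x)$ or $\psi(y)$ respectively.
Otherwise it is false.
\qed
\end{proof}

\begin{lemma}\label{lem:bounded}
Every bounded formula in the symbols $\varepsilon,\in,\pi_1,\pi_2$ is equivalent, uniformly in all partners, to a bounded formula of the pure side and to a bounded formula of the pair side.
Hence partners have the same $\Gamma$ classes and relations.
\end{lemma}

\begin{proof}
Rewrite atoms as in the previous proof, and use induction on the formula.
Let $n$ range over numerals.
On the pure side, $\exists x\in y:\psi$ is equivalent to
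$$
\begin{array}{l}
 (y\text{ is not a code}\wedge\exists x\eps y:\psi)\\[2pt]
 \quad{}\vee\ \exists n,a,b:\ y=\ce(n^+,a,b)\wedge\exists x\eps\ce(n,a,b):\psi .
\end{array}
$$
Also $\exists a\pl y:\psi$ is equivalent to $\exists a,b:y=\ce(0,a,b)\wedge\psi$, and similarly for $\pi_2$.
On the pair side, $\exists x\eps y:\psi$ is equivalent to
$$
\begin{array}{l}
 (\Set(y)\wedge y\text{ is not a code}\wedge\exists x\in y:\psi)\\[2pt]
 \quad{}\vee\ (\exists a,b:\ y=(a,b)\wedge\exists x\in\ci(0,a,b):\psi)\\[2pt]
 \quad{}\vee\ \exists n,a,b:\ y=\ci(n,a,b)\wedge\exists x\in\ci(n^+,a,b):\psi .
\end{array}
$$
In each clause, and in the statement that $y$ is a code, the objects $n,a,b$ are a fixed number of steps (at most four) below $y$.
So their quantifiers can be replaced by nested bounded quantifiers.
Lemma~\ref{lem:terms} removes the terms.
The last claim follows because the translations leave unbounded quantifiers unchanged.
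\qed
\end{proof}

\section{Matching the Axioms}\label{sec:axioms}

\subsection{The Axiom Schemes}

Say that an axiom or scheme \emph{transfers} if it holds on the pure side exactly when it holds on the pair side.
The first case needing work is Foundation, because the two sides have different predecessor relations.
For a class $X$, put
$$
 \widetilde X:=X\cup\{\{i,t\},\ \kp it\mid i\in\{1,2\},\ t\in X\}.
$$

\begin{lemma}\label{lem:bad}
Let $X$ be bad on one side.
If $X$ contains a numeral, then $X\cap\Num$ is bad on the other side.
Otherwise $\widetilde X$ is bad on the other side.
\end{lemma}

\begin{proof}
A numeral has the same predecessors on both sides, and they are numerals.
This proves the first claim.

Suppose $X$ contains no numeral.
On both sides, $t$ is a predecessor of $\{i,t\}$, and $\{i,t\}$ is a predecessor of $\kp it$.
So it remains to find, on the other side, a predecessor in $\widetilde X$ for each $x\in X$.
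If $s(x)=x$, then $x$ has the same predecessors on both sides and we are done.

Otherwise, by Lemma~\ref{lem:inverse}(3), there are $a,b$ such that on each side $x$ is either the pair $(a,b)$ or a code $c(n,a,b)$ for some $n$.
On the side where $X$ is bad, descend from $x$ within $X$, by one step if $x$ is a pair and by three if it is a code.
We cannot arrive at a numeral, so $a\in X$ or $b\in X$.
On the other side, the predecessors of $x$ include either both of $a,b$ or both of $\kp1a,\kp2b$.
One of them is in $\widetilde X$.
\qed
\end{proof}

\begin{lemma}\label{lem:schemes}
Each of $\Gamma$-Separation, $\Gamma$-Replacement, $\Gamma$-Collection, and $\Gamma$-Foundation transfers.
\end{lemma}

\begin{proof}
The first three speak only of extensions and of $\Gamma$ classes and relations, which the two sides share.
For the fourth, by Lemma~\ref{lem:bad}, it suffices to see that $X\cap\Num$ and $\widetilde X$ are $\Gamma$ when $X$ is.
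This is clear for $X\cap\Num$.
Fix $i$, and let $\theta(z,t)$ be one of the bounded formulas $z=\{i,t\}$ and $z=\kp it$.
For each $z$ at most one $t$ satisfies $\theta$, and it is one or two steps below $z$ respectively.
So $\exists t:\theta(z,t)\wedge t\in X$ is $\Gamma$ if $\Gamma$ is $\Delta_0$ or $\Sigma_n$.
If $\Gamma$ is $\Pi_n$, use the equivalent formula $(\exists t:\theta(z,t))\wedge\forall t:(\theta(z,t)\to t\in X)$, whose first conjunct is bounded.
\qed
\end{proof}

\subsection{The Individual Axioms}

\begin{lemma}\label{lem:closure}
If either side satisfies its closure axioms, then so does the other, and the classes $s[X]$, $s^{-1}[X]$, and $\widetilde X$ are small whenever $X$ is.
\end{lemma}

\begin{proof}
Work on the side that satisfies its closure axioms.
By C1, the union of two small classes is small, and so is the class of objects at most four steps below a small class.
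By C2 and C3, the values of a fixed term at arguments from a small class form a small class.
This deals with $\widetilde X$.
On either side, $s(x)$ is either $x$ or the value of one of finitely many fixed terms at objects at most four steps below $x$.
The same holds for $s^{-1}(x)$ when it is defined.
So $s[X]$ and $s^{-1}[X]$ are small.

Suppose this side is the pure side.
The $\in$-members of a set $x$ are the $\varepsilon$-members of $s^{-1}(x)$, and the projections of a pair are three $\varepsilon$-steps below it.
This gives C1 on the pair side.
We have $x\adj_{\in}y=s(s^{-1}(x)\adj_\varepsilon y)$ if $x$ is a set, and $x\adj_{\in}y=\{y\}$ otherwise, which gives C2.
The identity $(a,b)=\ce(0,a,b)$ gives C3.

Suppose instead that it is the pair side.
The $\varepsilon$-members of $x$ are the $\in$-members of $s(x)$, and $x\adj_\varepsilon y=s^{-1}(s(x)\adj_{\in}y)$.
These give C1 and C2 on the pure side.
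\qed
\end{proof}

\begin{lemma}\label{lem:single}
If the partners satisfy $\B^+$ and $\BP^+$, then each of Power Set, Infinity, Foundation, and Choice transfers.
\end{lemma}

\begin{proof}
By $\Delta_0$-Separation, a small $\Delta_0$ class is an extension.

\emph{Power Set.}
If $X$ is the class of $\varepsilon$-subsets of $x$, then $s[X]$ is the class of $\in$-subsets of $s(x)$.
Both are $\Delta_0$, and by Lemma~\ref{lem:closure} one is small exactly when the other is.

\emph{Infinity.}
The numerals in a witness on one side form an extension that contains $0$ and is closed under successor.
By Lemma~\ref{lem:inverse}(2), this gives a witness on the other side.

\emph{Foundation.}
If $X$ is an extension, then $X\cap\Num$ and $\widetilde X$ are small and $\Delta_0$.
Apply Lemma~\ref{lem:bad}.

\emph{Choice.}
The equation $y=s(x)$ says that $y$ is a set whose $\in$-members are the $\varepsilon$-members of $x$, so it is bounded by Lemma~\ref{lem:bounded}.
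Hence $s[X]$ and $s^{-1}[X]$ are extensions whenever $X$ is.
They convert a disjoint family on one side into a family on the other whose members have the same extensions.
The two families have the same transversals, regarded as extensions.
\qed
\end{proof}

Lemmas~\ref{lem:inverse} and~\ref{lem:bounded}--\ref{lem:single} together prove the main result.

\begin{theorem}\label{thm:main}
Let $\Phi$ be any collection of the schemes $\Gamma$-Separation, $\Gamma$-Replacement, $\Gamma$-Collection, and $\Gamma$-Foundation, where $\Gamma$ may vary from scheme to scheme.
Let $\Psi$ be any collection of the axioms Power Set, Infinity, Foundation, and Choice.
Then:
\begin{enumerate}
\item $\B+\Phi$ is definitionally equivalent to $\BP+\Phi$.
\item $\B^++\Phi+\Psi$ is definitionally equivalent to $\BP^++\Phi+\Psi$.
\end{enumerate}
In every case the equivalence is given by Definitions~\ref{def:add} and~\ref{def:remove}.
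It preserves $\Delta_0$, $\Sigma_n$, and $\Pi_n$ formulas in both directions, up to equivalence in $\B$ and $\BP$.
\end{theorem}

By the remarks after Definition~\ref{def:theories}, part~(2) covers ZF and ZFP.
It also covers ZF or ZFC with any of Foundation, Infinity, and Power Set removed, with or without Collection.
It covers Kripke-Platek set theory with any of the $\Gamma$-Foundation schemes, and Zermelo set theory with full or bounded Separation.

For ZF we recover the theorem of~\cite{dwk}, together with its converse.

\begin{corollary}
A sentence $\varphi$ is a theorem of ZFP iff $\varphi^*$ is a theorem of ZF.
\end{corollary}

\begin{proof}
Take a model of ZF and its partner.
By Foundation and C1, recursion on $\prec$ is available.
Forming the right-hand sides on the pure side, define
$$
 j(x):=\kp0{\{j(a)\mid a\in x\}}\ \text{ for sets }x,\qquad
 j((a,b)):=\kp1{\kp{j(a)}{j(b)}}.
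$$
By $\prec$-induction, $j$ is injective and its values lie in $\mathbf W$.
By induction on $\alpha$ and Replacement, its range includes every $W_\alpha$.
So $j$ is an isomorphism from the partner onto the interpretation on $\mathbf W$.
Thus $\varphi^*$ holds in a model of ZF iff $\varphi$ holds in its partner, and the partners are exactly the models of ZFP.
\qed
\end{proof}

\subsection{Discussion}

\subsubsection{The Original Translation.}
Theorem~\ref{thm:main} could not have been proved with $(\,\cdot\,)^*$.
The following uses a familiar model of the kind studied by Mathias~\cite{mathias}.

\begin{proposition}\label{prop:zermelo}
There is a transitive model of Zermelo set theory in which the translation under $(\,\cdot\,)^*$ of Infinity is false.
\end{proposition}

\begin{proof}
Let $N=\bigcup_{n<\omega}\pow^n(\omega)$.
This is transitive, contains $\omega$, and is closed under subsets, unordered pairs, unions, and power sets, so it is a model of Zermelo set theory.
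Anything at least $n$ steps below an element of $\pow^n(\omega)$ is a natural number.
Now $W_\omega$ contains $t_0=\kp0\emptyset$ and each $t_{k+1}=\kp0{\{t_k\}}$.
So $t_0$, which is not a natural number, occurs arbitrarily many steps below $W_\omega$.
Hence $W_\omega\notin N$.
The recursion equations are absolute to $N$, so there they define the finite tiers and no others.
The interpreted universe is then $W_\omega$, in which Infinity fails.
\qed
\end{proof}

\subsubsection{Extensionality.}
Of the six axioms of ZF in~\cite{dwk}, the theory $\B$ retains only Extensionality.
No choice of translations can avoid it.
In its absence, we read $\emptyset$ and $x\adj y$ in the axioms as `some set with these members'.

\begin{proposition}\label{prop:ext}
Suppose ZF is consistent.
If Extensionality is deleted from both theories in any instance of Theorem~\ref{thm:main}, the resulting theories are not definitionally equivalent.
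\end{proposition}

\begin{proof}
We duplicate sets, in the spirit of Scott~\cite{scott61}.
In a model of ZFC let $K_0=\emptyset$ and $K_{\alpha+1}=\{0,1\}\times\pow(K_\alpha)$, take unions at limits, and let $K=\bigcup_\alpha K_\alpha$.
Put $x\eps\kp iz$ iff $x\in z$.
The extensions of $(K,\varepsilon)$ are exactly the subsets of $K$, each belonging to two objects, and $\varepsilon$ is well-founded.
So $K$ inherits from the surrounding model all our $L$ axioms other than Extensionality.

Define by recursion $f(\kp i\emptyset)=\kp i\emptyset$, and $f(\kp iz)=\kp{1-i}{f[z]}$ for $z\ne\emptyset$.
By induction $f$ is an involution, so it is an automorphism of $(K,\varepsilon)$.
It has exactly two fixed points.
If the pair axioms held for some relations definable in $K$ without parameters, the four pairs formed from these two points would be four distinct fixed points of $f$.
\qed
\end{proof}

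\subsubsection{Foundation.}
In~\cite{dwk}, Foundation forbids descent through projections as well as through membership.
Restricting it to membership would destroy the equivalence.

\begin{proposition}
If ZF is consistent, then ZFP with $\in$ in place of $\prec$ in Foundation is not definitionally equivalent to any extension of ZF.
\end{proposition}

\begin{proof}
Take a model of ZFP with pairing function $p$, and put $u=p(0,0)$ and $v=p(1,1)$.
Let $q$ be $p$ followed by the permutation that exchanges $u$ with $p(u,u)$ and $v$ with $p(v,v)$.
Keeping $\in$ and pairing with $q$ gives a model of the modified theory, in which $q(u,u)=u$ and $q(v,v)=v$.

For every other pair $q(a,b)$, both $a$ and $b$ have smaller $\prec$-rank in the original model than $q(a,b)$.
So we can define by recursion $f(u)=v$, $f(v)=u$, $f(x)=f[x]$ for sets, and $f(q(a,b))=q(f(a),f(b))$ for the other pairs.
The last equation then holds for all pairs, and $f$ is an involution by induction.
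Thus $f$ is a nontrivial automorphism of the new model.
It is definable there with parameters, since $p$ is.
Definitional equivalence preserves such automorphisms, and by $\in$-induction no model of ZF has one.
\qed
\end{proof}

\section{Extending ZFP with Abstract Data Types}\label{sec:adt}

The primitive pairs are themselves a hotel with room for more guests.
Relabelling them changes neither $\in$ nor $\Set$, so it cannot change the truth of any formula in those symbols, however many quantifiers it has.
We use this to add the kind of abstract data type proposed as future work in~\cite{dwk}.

\subsection{Definitions and Axioms}

Let $L_k$ extend $L_P$ by binary symbols $\rep_1,\ldots,\rep_k$.
We read $x\rep_ju$ as `$x$ represents the object $u$ of type $j$'.
In $L_k$, $\Set(x)$ means that $x$ is neither a pair nor an object of one of the $k$ types.

\begin{definition}\label{def:spec}
Let $E_1(x,y),\ldots,E_k(x,y)$ be formulas with no other free variables, where $E_j$ is built from $=$, $\in$, $\Set$, and $\rep_1,\ldots,\rep_{j-1}$.
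The theory $\ZFP[E_1,\ldots,E_k]$ consists of the axioms of ZFP other than Foundation, read in $L_k$, and the following for each $j$.
\begin{description}
\item[A1.] Each $x$ has at most one $u$ with $x\rep_ju$. We write $[x]_j$ for it.
\item[A2.] $\forall x,y:\ E_j(x,y)\leftrightarrow\exists u:x\rep_ju\wedge y\rep_ju$.
\item[A3.] Objects of type $j$ have no members, no projections, and no other type.
\item[Induction.] A class contains every object if it contains each set of its elements, each pair of its elements, and $[x]_i$ whenever $x$ is an element and $[x]_i$ is defined, for all $i\le k$.
\end{description}
The list is a \emph{specification} if, for each $j$, $\ZFP[E_1,\ldots,E_{j-1}]$ proves that $E_j$ is symmetric and transitive.
\end{definition}

Induction takes the place of Foundation because an object can have a proper class of representatives, some of which contain the object itself.
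When $k=0$ the two are equivalent, as we show next.

\subsection{The Cumulative Hierarchy U}

Work in a structure satisfying the axioms of Definition~\ref{def:spec}, except perhaps Induction.
Ordinals are transitive sets of sets that are well-ordered by $\in$, and $\omega$ is the least set witnessing Infinity.
These notions depend only on $\in$ and $\Set$, and recursion on the ordinals does not need Foundation.

Let $E$ be a symmetric and transitive relation.
Its \emph{classes} are the nonempty classes $\{y\mid E(x,y)\}$.
Given an increasing sequence of sets $U_\beta$, call $S$ \emph{selected for $E$ at $\beta$} if $S=C\cap U_\beta$ for some $E$-class $C$, and $\beta$ is least such that $C\cap U_\beta\ne\emptyset$.

\begin{definition}
Put $U_0=\omega$, take unions at limits, and put
$$
\begin{array}{r@{\ }l}
 U_{\alpha+1}=&U_\alpha\cup\pow(U_\alpha)\cup\{(a,b)\mid a,b\in U_\alpha\}\\[2pt]
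 &{}\cup\{[x]_j\mid j\le k,\ x\in S\in U_\alpha,\ S\text{ is selected for }E_j\text{ at some }\beta\le\alpha\}.
\end{array}
$$
Let $\mathbf U=\bigcup_\alpha U_\alpha$.
\end{definition}

By induction, each $U_\alpha$ is a set and is transitive for $\in$.
So a selected set that belongs to $U_\alpha$ is selected at some $\beta\le\alpha$.
Consequently, for any $E$, the tiers up to $U_\alpha$ determine which elements of $U_\alpha$ are selected for $E$.

\begin{lemma}\label{lem:exhaust}
Induction holds iff every object is in $\mathbf U$.
When $k=0$, this is also equivalent to Foundation.
\end{lemma}

\begin{proof}
The class $\mathbf U$ is closed under pairing, and by Replacement it contains each set of its elements.
If $x\in U_\alpha$ and $[x]_j$ is defined, the set selected from the $E_j$-class of $x$ is a subset of $U_\alpha$.
It belongs to $U_{\alpha+1}$, so $[x]_j\in U_{\alpha+2}$.
Hence Induction implies that $\mathbf U$ is everything.
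Conversely, a class with the closure properties in Induction includes $\omega$, by induction on $\omega$.
It then includes each $U_\alpha$, by induction on $\alpha$.

Let $k=0$, and assume Foundation.
Iterating C1 along $\omega$ puts any object in a set $X$ closed under predecessors.
An object with all its predecessors in $\mathbf U$ is in $\mathbf U$, so $X\setminus\mathbf U$ is either bad or empty.
It is therefore empty.
Conversely, suppose $\mathbf U$ is everything and $X$ is a nonempty set.
Take the least $\alpha$ such that $X$ meets $U_\alpha$.
If $\alpha=0$, the least natural number in $X$ has no predecessor in $X$.
Otherwise no element of $X\cap U_\alpha$ has a predecessor in $X$.
\qed
\end{proof}

\subsection{Interpreting Abstract Data Types in ZFP}

\begin{theorem}\label{thm:adt}
For every specification, $\ZFP[E_1,\ldots,E_k]$ is definitionally equivalent to ZFP by translations that leave $\in$ and $\Set$ unchanged.
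Hence it is definitionally equivalent to ZF.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exhaust} and Theorem~\ref{thm:main}, it suffices to remove the last type.
Call models of $\ZFP[E_1,\ldots,E_{k-1}]$ \emph{short} and models of $\ZFP[E_1,\ldots,E_k]$ \emph{long}.
We write $p$ for pairing in the former and $q$ for pairing in the latter.
Our translations keep $\in$, $\Set$, and $\rep_1,\ldots,\rep_{k-1}$, so they keep all the relations $E_1,\ldots,E_k$.

Start with a model $M$ of either kind.
The relation $E_k$ is symmetric and transitive, by hypothesis in a short model and by A1 and A2 in a long one.
Let $\Sel$ be the class of sets selected for $E_k$ by the hierarchy $(U_\alpha)$ of this model.
By Lemma~\ref{lem:exhaust}, $\Sel$ contains exactly one nonempty subset of each $E_k$-class, and nothing else.
Define the missing symbols by
\begin{equation}\label{eq:relabel}
\begin{array}{r@{\ }l@{\qquad}l}
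 p(0,S)&=[x]_k&\text{if }x\in S\in\Sel,\\
 p(n^+,S)&=q(n,S)&\text{if }n\in\omega\text{ and }S\in\Sel,\\
 p(a,b)&=q(a,b)&\text{if }a\notin\omega\text{ or }b\notin\Sel,
\end{array}
\end{equation}
where $[x]_k$ depends only on the $E_k$-class of $x$.
These equations describe a bijection between $M^2$ and the disjoint union of $M^2$ with the $E_k$-classes.
So they determine $q$ and $\rep_k$ from $p$, and conversely.
The short pairs are partitioned into the long pairs and the objects of type $k$, so $\Set$ is indeed unchanged.

The new structure satisfies the pair axioms and A1--A3 for its types.
It satisfies the axioms about sets, because it has the same $\in$ and $\Set$ and is definable in the old structure.
It therefore has a hierarchy $(U'_\alpha)$.

We show by induction that $U'_\alpha=U_\alpha$.
The zero and limit cases are immediate.
Suppose the hierarchies agree up to and including $\alpha$.
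Then they select the same elements of $U_\alpha$ for each $E_j$, and for $E_k$ these form $\Sel\cap U_\alpha$.
So the sets, and the objects of types $j<k$, added at the next tier are the same.
For $S\in\Sel$ and $x\in S$, the equations~(\ref{eq:relabel}) give
$$\{p(n,S)\mid n\in\omega\}=\{[x]_k\}\cup\{q(n,S)\mid n\in\omega\}.$$
Since $\omega\subseteq U_\alpha$, it follows that
$$
 \{p(a,b)\mid a,b\in U_\alpha\}
 =\{q(a,b)\mid a,b\in U_\alpha\}\cup\{[x]_k\mid x\in S\in\Sel\cap U_\alpha\}.
$$
Hence $U'_{\alpha+1}=U_{\alpha+1}$.

By Lemma~\ref{lem:exhaust} the new structure satisfies Induction, so it is a model of the other kind.
Having the same hierarchy, it has the same class $\Sel$.
Translating it back thus uses the same equations~(\ref{eq:relabel}), and returns the original model.
No definition used a parameter.
\qed
\end{proof}

The hierarchy was needed only to select from equivalence classes.
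Many types, such as functions, relations, and ordinals, merely hide a representation satisfying some condition $D_j$.
For these, $E_j(x,y)$ is $D_j(x)\wedge x=y$, and the hierarchy can be dispensed with.

\begin{theorem}\label{thm:sub}
Let $T$ extend $\BP^+$ by full Separation and any of full Replacement, full Collection, Power Set, Infinity, Foundation, and Choice.
Let each $D_j(x)$, for $j\le k$, be built from $=$, $\in$, $\Set$, and $\rep_1,\ldots,\rep_{j-1}$, with no other free variable.
Let $T[D_1,\ldots,D_k]$ be $T$ read in $L_k$, with $\prec$ extended by the relations $\rep_j$, together with A1--A3 for $D_j(x)\wedge x=y$ and the axioms that $\{[x]_j\mid x\in X\}$ is small when $X$ is.
Then $T[D_1,\ldots,D_k]$ is definitionally equivalent to $T$, and so to the corresponding pure theory.
\end{theorem}

\begin{proof}
Again we remove the last type.
For $x$ satisfying $D_k$ and numerals $n$, impose $p(0,x)=[x]_k$ and $p(n^+,x)=q(n,x)$, and let $p$ and $q$ agree elsewhere.
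By Lemma~\ref{lem:num}, these equations give mutually inverse translations that keep $\in$, $\Set$, and the earlier types, and respect the pair axioms and A1--A3.
Axioms mentioning only $\in$ and $\Set$ are preserved, and so are the full schemes.
It remains to check C1, C3, the smallness axiom for type $k$, and Foundation.

For a class $X$, let $X'$ consist of $0$, the elements of $X$, their members, and their successors.
In whichever structure we start from, $X'$ is small when $X$ is.
If $X$ is the class of predecessors of an object in one structure, its predecessors in the other lie in $X'$.
This gives C1.
For C3 and type $k$, note that
$$
\begin{array}{c}
 q[X\times Y]\cup\{[y]_k\mid y\in Y\}\subseteq p[X'\times Y],\\[2pt]
 p[X\times Y]\subseteq q[X'\times Y]\cup\{[y]_k\mid y\in Y\}.
\end{array}
$$
Finally, the predecessors of an object in the two structures differ only by numerals.
So a bad set with no numerals is bad in both structures.
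If a bad set has numerals, they form a set that is bad in both.
\qed
\end{proof}

\subsection{Discussion}

Theorem~\ref{thm:adt} provides cardinals, order types, and isomorphism types of groups as non-sets, by taking $E_j$ to be the relevant equivalence.
A later type can be specified in terms of an earlier one, as the rationals are in terms of the integers.
A specification can also depend on arbitrarily high ranks, as the type of supercompact cardinals does.
To use primitive pairs in specifications, one first declares a second type of pairs, represented by Kuratowski pairs.

The two restrictions on the symbols of $E_j$ cannot simply be dropped.
Suppose $E_1$ could mention its own symbol $\rep_1$, or the projections of ZFP.
Then we could take $E_1(x,y)$ to be $x=y=\emptyset\wedge\sigma$, where $\sigma$ is respectively
$$
 \neg\exists a,u:a\rep_1u
 \qquad\text{or}\qquad
 \forall z:\Set(z)\vee\Pair(z).
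$$
Either way, A2 would say that type~1 is inhabited exactly when it is empty.

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of Contributions}

\subsubsection{Matching ZF and ZFP Axiom by Axiom.}
The interpretation of ZFP in ZF has been strengthened to a bounded definitional equivalence, which already holds between $\B$ and $\BP$.
It matches the four schemes level by level, and over $\B^+$ and $\BP^+$ it matches Power Set, Infinity, Foundation, and Choice separately.
If ZF is consistent, Extensionality is indispensable.

\subsubsection{Adding Abstract Data Types.}
Every specification in the sense of Definition~\ref{def:spec} gives a theory definitionally equivalent to ZF.
For types without quotients, the corresponding result needs only $\BP^+$ and full Separation.

\subsection{Future Work}

\subsubsection{Quotients in Weak Theories.}
Our proof of Theorem~\ref{thm:adt} uses Power Set, Replacement, and Foundation to select from equivalence classes.
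Meadows~\cite{meadows} shows that ZFC without Power Set cannot always provide objects to stand for such classes.
It would be useful to know exactly which quotient types can be added to that theory up to definitional equivalence.

\subsubsection{Implementation.}
Unlike the proof in~\cite{dwk}, ours have not been machine-checked.
Definitions~\ref{def:add} and~\ref{def:remove} involve no recursion, which may make them a convenient basis for moving formal libraries between ZF and ZFP.

\end{document}
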